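# A multivariate rank nearest neighbor classification rule with few sorted lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank nearest neighbor rule keeps its training sample in sorted lists and inspects only the neighbors of a new observation in each list. We ask how many lists are needed in the cube $[0,1]^p$, under the maximum norm, when the orders are fixed independently of the data. The known deterministic constructions use at least $p+1$. We prove that $O(\sqrt{p\log 2K})$ lists suffice at any $K$ prescribed radii $\delta$: whenever a training point lies within $\delta$ of the new observation, some rank neighbor lies within $O(p\delta)$. At least $\sqrt{(p+1)/3}$ lists are necessary even for one small radius. For data with $b$-bit coordinates, $O(\sqrt{p\log 2b})$ lists thus give an $O(p)$-approximate nearest neighbor for every sample and every query. For hashing at one small radius, with $c$ entries per training point and $t$ searches per query, the exact condition is $ct\ge p+1$. We derive upper and lower bounds on the probability of misclassification, and show that for $p\ge2$ all radii together require $p+1$ lists.

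*Keywords:* Classification; Rank nearest neighbor; Locality-sensitive ordering; Covering dimension

## 1. Introduction

Consider $s\ge2$ populations $\omega_1,\dots,\omega_s$ whose observations lie in $Q=[0,1]^p$. Let $\mu$ be their mixture and $\eta(\omega_l\mid z)$ the posterior probability of $\omega_l$ at $z$. The Bayes rule chooses the largest posterior and has conditional error

$$e^*(z)=1-\max_l\eta(\omega_l\mid z).$$

A nonparametric rule must instead label $z$ from a training sample of $n$ independent labeled observations. It is judged by its conditional error, or by its total probability of misclassification (TPMC). All distances below are in the maximum norm.

The $k$-nearest neighbor ($k$-NN) rule of Fix and Hodges (1951) and Cover and Hart (1967) polls the training points closest to $z$. For $p=1$, Anderson (1966) and Das Gupta and Lin (1980) replaced distances by ranks, so that one sort and one binary search find the neighbors. Bagui and Pal (1995) extended this rank nearest neighbor (RNN) rule to $m$ stages. For $p>1$, where there is no natural ranking, they kept one sorted list per coordinate and let the $p$ lists vote. They left the theory of that procedure open.

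A neighbor in one coordinate may be far away in all the others, so coordinate lists carry no guarantee. The design itself, however, works with any total orders. This raises the question studied here: *how many sorted lists does it take to replace a nearest neighbor search?*

A *ranking* of a set $G\subset Q$ is a total order on $G$. Given $q$ rankings, let $[x,y]_i$ be the set of points of $G$ lying between $x$ and $y$ in ranking $i$, endpoints included, and put

$$D_i(x,y)=\operatorname{diam}\,[x,y]_i. \tag{1}$$

For $0<\delta\le\varepsilon$, the rankings *resolve $(\delta,\varepsilon)$ $a$ times* if, whenever $\|x-y\|\le\delta$, we have $D_i(x,y)\le\varepsilon$ for at least $a$ indices $i$. When $a=1$ we simply say that they *resolve* $(\delta,\varepsilon)$. Rankings are always chosen independently of the data. They are used as follows.

**$(q,m)$-RNN Algorithm** ($m\le n$)

1. Sort the training sample in each of the $q$ rankings.
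2. Locate $z$ in each list.
3. Take up to $m$ neighbors on the left and $m$ on the right of $z$ in each list. Call these points *candidates*.
4. Retain the $m$ distinct candidates closest to $z$.
5. Assign $z$ to the population most frequent among them.

Ties in steps 1–4 are broken without reference to labels. Unlike the rule of Bagui and Pal, this one uses distances in step 4.

Skubalska-Rafajłowicz and Krzyżak (1996) classified along one space-filling curve. Chan (1998, 2002) and Liao, Lopez and Leutenegger (2001) showed that about $p+1$ shifted copies of a quadtree order find an approximate nearest neighbor for every query. Chan, Har-Peled and Jones (2020) developed the idea into locality-sensitive orderings. Rankings that resolve $(\delta,\Lambda\delta)$ for all $\delta$ are the triangle orderings of Filtser and Le (2022); the high-dimensional constructions of Filtser (2022) use nearly linearly many or more.

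Topology suggests that linear growth is unavoidable. A partition of $Q$ into small cells has a point where $p+1$ cells meet (see Vander Woude et al., 2022). Bikeev, Kupavskii and Turevskii (2025) used this fact to prove a linear lower bound for "strong" covers by trees, and a recent preprint on Euclidean tree covers (arXiv:2612.47602) finds the exact value $p$ for such covers. Chen, Tan and Xu (2025) gave topological lower bounds for ordinary tree covers.

Our main result is that, at a limited number of radii, the order of growth is $\sqrt p$. Table 1 summarizes the bounds.

Table 1. Number of rankings. Here $C$ is an absolute constant and $1\le a\le p$. The sufficient numbers achieve $\varepsilon=O(p\delta)$. In the first three rows the necessary numbers apply as soon as some $(\delta,\varepsilon)$ with $\varepsilon<1$ is resolved on $Q$, or with $\delta=2^{-b}$ on the $b$-bit lattice.

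| Requirement | Sufficient | Necessary |
|---|---|---|
| One radius | $C\sqrt p$ | $\sqrt{(p+1)/3}$ |
| $K$ radii, each resolved $a$ times | $C\sqrt{p(a+\ln K)}$ | $\sqrt{a(p+1)/3}$ |
| All radii, $b$-bit coordinates | $C\sqrt{p(1+\ln b)}$ | $\sqrt{(p+1)/3}$ |
| All radii, real coordinates, $p\ge2$ | $p+1$ (known) | $p+1$ |

The constant in our proof is large ($C=1300$), so the gain in the number of rankings is asymptotic in $p$. The simpler scheme of Section 2 has no such constant.

Several ingredients are borrowed. The shifted grids are Chan's. Matching a full row against one entry from every row is the grid protocol for replicated data of Cheung, Ammar and Ahamad (1992). The counting step in our lower bounds is the load inequality for quorum systems (Naor and Wool, 1998). Lemma 3.1 is a standard random construction of a sampler (cf. Zuckerman, 1997), and the greedy covering argument follows Lovász (1975).

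Section 2 gives the exact trade-off between storage and searching at one radius. Section 3 proves the main theorem and its lower bound. Section 4 bounds the error of the $(q,m)$-RNN rule. Section 5 treats all radii at once, and Section 6 concludes.

## 2. Storage and searching at a single radius

We begin with two lemmas that are used throughout.

Fix an odd integer $N$. For $g\in\{0,\dots,N-1\}$ and $k\ge0$, the *level-$k$ walls* of *grid* $g$ are the hyperplanes on which some coordinate belongs to $g/N+2^{-k}\mathbb Z$. They cut space into half-open *level-$k$ cells* of side $2^{-k}$, nested as $k$ grows.

Order the cells of each level lexicographically by their corners. Compare two points by their cells at the first level where these differ. This defines a ranking $\prec_g$ of $Q$ in which every cell of grid $g$ is an interval. Put

$$\rho_k=\frac{2^{-k}}{5N},$$

and let $W_k(x,\rho)$ be the set of grids having a level-$k$ wall at distance at most $\rho$ from $x$.

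**Lemma 2.1.** *For $x,y\in Q$:*

(i) $|W_k(x,2\rho_k)|\le p$.

(ii) *If $\|x-y\|\le\rho_k$, then $W_k(y,\rho_k)\subset W_k(x,2\rho_k)$, and $x,y$ lie in the same level-$k$ cell of every grid outside $W_k(y,\rho_k)$.*

(iii) *If $0<\delta\le1/(5N)$, there is a level $k$ with $\delta\le\rho_k$ and $2^{-k}<10N\delta$.*

**Proof.** The walls of grid $g$ lie at the numbers $(2^kg+Nl)/(N2^k)$, $l\in\mathbb Z$. Since $N$ is odd, different grids give different numerators modulo $N$. Parallel walls of different grids are therefore at least $5\rho_k$ apart. Each coordinate of $x$ thus contributes at most one grid to $W_k(x,2\rho_k)$, proving (i). Part (ii) follows from the triangle inequality. For (iii), take the largest $k$ with $\rho_k\ge\delta$. □

We call this $k$ the *level of* $\delta$. Radii $\delta>1/(5N)$ need no attention, because then $\operatorname{diam}Q<10N\delta$.

For the lower bounds, let $V_M=\{0,1/M,\dots,1\}^p$. For $v\in V_M$, $E\subset V_M$ and $x\in Q$, define

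$$\lambda_v(x)=\prod_{j=1}^p\max\{0,\,1-M|x_j-v_j|\},\qquad w_E(x)=\sum_{v\in E}\lambda_v(x). \tag{2}$$

The weights $\lambda_v(x)$ sum to one. The points of positive weight are within $1/M$ of $x$ and of one another.

**Lemma 2.2.** *Let $E_1,\dots,E_L$ be subsets of $V_M$ of diameter less than one, with each point of $V_M$ in at most $c$ of them. If $\max_l w_{E_l}(x)\ge\theta>0$ for every $x\in Q$, then $c/\theta\ge p+1$.*

**Proof.** The closed sets $F_l=\{x:w_{E_l}(x)\ge\theta\}$ cover $Q$. If $x$ lies on a face of $Q$, all lattice points of positive weight lie on that face. Hence no $F_l$ meets two opposite faces.

Lebesgue's covering theorem states that in any finite closed cover of $Q$ with this property, some point belongs to at least $p+1$ members (Engelking, 1978). At that point, $(p+1)\theta\le\sum_l w_{E_l}(x)\le c$. □

A *$(c,t)$-file for $(\delta,\varepsilon)$* assigns to each $x\in Q$ a set $A(x)$ of at most $c$ keys under which $x$ is stored, and a set $B(x)$ of at most $t$ keys that are searched when $x$ is the query. We require that:

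- points stored under the same key are within $\varepsilon$ of one another;
- $A(x)\cap B(z)\ne\emptyset$ whenever $\|x-z\|\le\delta$.

Thus $t$ searches in a file sorted by key retrieve every training point within $\delta$ of $z$.

**Theorem 2.1.** *If $ct\ge p+1$, a $(c,t)$-file for $(\delta,\,10(ct+1)\delta)$ exists for every $\delta>0$. If $ct\le p$, no $(c,t)$-file exists for any $\delta>0$ and $\varepsilon<1$.*

**Proof.** Let $ct\ge p+1$, and take $N$ odd with $ct\le N\le ct+1$. If $\delta>1/(5N)$, one key suffices. Otherwise let $k$ be the level of $\delta$, and arrange $ct$ of the grids in $t$ rows of length $c$. A key is a grid together with one of its level-$k$ cells.

By Lemma 2.1(i), some row is not contained in $W_k(x,2\rho_k)$. Store $x$ under its cell in each of the $c$ grids of one such row. For a query $z$, choose a grid outside $W_k(z,\rho_k)$ from every row that has one, and search the cell of $z$ in that grid.

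If $\|x-z\|\le\delta$, Lemma 2.1(ii) shows that $z$ has chosen a grid from the row of $x$, and that $x$ and $z$ share a cell in it.

Conversely, take a $(c,t)$-file with $\varepsilon<1$, and choose $M\ge1/\delta$. For each key $\kappa$, let $E_\kappa$ consist of the points of $V_M$ stored under $\kappa$. Every $v$ with $\lambda_v(x)>0$ is stored under some key of $B(x)$, so

$$\sum_{\kappa\in B(x)}w_{E_\kappa}(x)\ge1 .$$

Lemma 2.2 with $\theta=1/t$ gives $ct\ge p+1$. □

**Remark 2.1.** For $p=99$, ten entries per training point and ten searches per query suffice. The usual multiplicity bound $p+1$ is the case $c=1$ or $t=1$.

## 3. Number of rankings for the $m$-stage rule

Two difficulties remain. A ranking must treat $z$ like any other point and give it one position. Also, a row that is usable at one radius may be useless at another. The next lemma replaces the rows by a larger family that handles both problems.

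Arrange $qr$ grids in $q$ columns of $r$ grids each. A *word* is a set $\sigma$ of grids containing at most one from each column. Its *support* $S(\sigma)$ is the set of columns it meets.

**Lemma 3.1.** *Let $u,r,K$ be positive integers with $ur\ge p$ and $\ln(50rK)\le u/3$, and let $q=32u$. There is a family of $T=50rK$ words such that:*

(i) *$|S(\sigma)\setminus S(\tau)|\ge4u$ for any two different members $\sigma,\tau$;*

(ii) *for every set $W$ of at most $p$ grids, fewer than $50r$ members have more than $2u$ grids in $W$.*

**Proof.** Choose the words independently. In each column, independently, a word takes nothing with probability $1/2$ and otherwise takes a uniformly chosen grid.

The size in (i) is binomial with parameters $32u$ and $1/4$. By Hoeffding's inequality it is below $4u$ with probability at most $e^{-u}$. Since $T\le e^{u/3}$, part (i) fails with probability at most $T^2e^{-u}\le e^{-u/3}\le1/50$.

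For a fixed $W$, the count $Y=|\sigma\cap W|$ is a sum of independent indicators with mean at most $p/(2r)\le u/2$. Therefore

$$\mathrm P(Y>2u)\le 2^{-2u}\,\mathrm E\,2^Y\le2^{-2u}e^{u/2}\le e^{-0.88u}.$$

Take a union bound over all sets $W$ and all choices of $50r$ words. Part (ii) then fails with probability at most

$$2^{32ur}\,T^{50r}\,e^{-44ur}\le e^{(22.2+16.7-44)ur}<1/2 .$$

Both parts hold together with positive probability. □

We can now prove the main theorem.

**Theorem 3.1.** *Let $1\le a\le p$ be an integer, let $\delta_1,\dots,\delta_K>0$, and put $C=1300$. There are*

$$q\le\min\Big\{p+a,\ C\sqrt{p\,(a+\ln K)}\Big\} \tag{3}$$

*Borel rankings of $Q$ that resolve $(\delta_j,\,Cp\,\delta_j)$ $a$ times, for every $j=1,\dots,K$.*

**Proof.** First take $N$ odd with $p+a\le N\le p+a+1$, and use any $p+a$ of the rankings $\prec_g$. By Lemma 2.1 they resolve $(\delta,10N\delta)$ $a$ times for every $\delta$, and $10N\le30p$. This is Chan's construction.

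Put $h=a+\ln K\ge1$. If $p<300h$, then $p+a\le2p\le35\sqrt{ph}$ and we are done. Assume from now on that $p\ge300h$, and set

$$r=\Big\lceil\sqrt{p/(300h)}\,\Big\rceil,\qquad u=\lceil300rh\rceil,\qquad q=32u,\qquad N=qr+1 .$$

Then $ur\ge p$ and $\ln(50rK)\le6rh\le u/3$, so Lemma 3.1 applies. Also $r\le2\sqrt{p/(300h)}$ and $u\le301rh$, which give

$$q\le C\sqrt{ph},\qquad 10N\le Cp. \tag{4}$$

Arrange $qr$ of the $N$ grids in columns and fix the words of Lemma 3.1. Let $\mathcal K$ be the set of levels of those $\delta_j$ that are at most $1/(5N)$. For every $y\in Q$ we shall choose one grid $g_i(y)$ from each column $i$. The choice has two steps.

*Step 1: choosing a word.* By Lemmas 2.1(i) and 3.1(ii), each level $k$ has fewer than $50r$ words with more than $2u$ grids in $W_k(y,2\rho_k)$. There are at most $K$ levels and $50rK$ words. Hence some word $\tau(y)$ satisfies

$$|\tau(y)\cap W_k(y,2\rho_k)|\le2u\qquad\text{for all }k\in\mathcal K. \tag{5}$$

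In the columns of $S(\tau(y))$, let $g_i(y)$ be the grid of $\tau(y)$.

*Step 2: meeting the words that nearby points may have chosen.* A *demand* of $y$ is a pair $(k,\sigma)$, where $k\in\mathcal K$ and $\sigma\ne\tau(y)$ is a word of the family with

$$|\sigma\cap W_k(y,\rho_k)|\le2u .$$

A grid *serves* this demand if it belongs to $\sigma\setminus W_k(y,\rho_k)$ and its column is outside $S(\tau(y))$. By Lemma 3.1(i), each demand is served by at least $2u$ grids, all in different columns.

We claim that at most $u$ grids, in different columns outside $S(\tau(y))$, can be selected so that every demand is served by at least $a$ of them.

Select the grids one at a time. For each demand let $d\ge0$ be the number of serving grids it still lacks, and put

$$\Psi=\sum_{\text{demands}}(2^d-1).$$

Initially $\Psi\le KT2^a=50rK^22^a$.

Suppose that $\Psi>0$ and fewer than $u$ grids have been selected. Each demand is then served by at least $u$ grids in unused columns. Selecting one of them lowers the term of a demand with $d\ge1$ by $2^{d-1}\ge(2^d-1)/2$. Summed over all admissible grids, the possible decreases of $\Psi$ therefore total at least $u\Psi/2$. There are at most $32ur$ admissible grids, so one of them lowers $\Psi$ by at least $\Psi/(64r)$. Select it. The decrease is a positive integer, so it is also at least one.

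After at most $\lceil64r\ln(50K^22^a)\rceil$ selections we have $\Psi\le r$, and after at most $r$ more we have $\Psi=0$. Since $\ln(50K^22^a)\le4.61h$, the total is at most $300rh\le u$. This proves the claim.

Let $g_i(y)$ be the selected grid in each column used in Step 2, and the first grid of the column in all remaining columns. Resolve every free choice by taking the first admissible option. The functions $g_i$ then depend only on the finitely many sets $W_k(y,\rho_k)$ and $W_k(y,2\rho_k)$, so they are Borel.

*The rankings.* In ranking $i$, compare $x$ and $y$ first by the indices $g_i(x)$ and $g_i(y)$. If both equal $g$, compare them by $\prec_g$. It follows that

$$D_i(x,y)\le2^{-k}\quad\text{if }g_i(x)=g_i(y)=g\text{ and }x,y\text{ share a level-}k\text{ cell of }g. \tag{6}$$

Let $k\in\mathcal K$ and $\|x-y\|\le\rho_k$, and write $\sigma=\tau(x)$. By (5) and Lemma 2.1(ii), $\sigma$ has at most $2u$ grids in $W_k(y,\rho_k)$. There are two cases.

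- If $\sigma\ne\tau(y)$, then $(k,\sigma)$ is a demand of $y$, and Step 2 has served it at least $a$ times.
- If $\sigma=\tau(y)$, then $x$ and $y$ both use all the grids of $\sigma$. There are at least $4u$ of these, and at least $2u\ge a$ of them lie outside $W_k(y,\rho_k)$.

In both cases there are at least $a$ columns $i$ with $g_i(x)=g_i(y)\notin W_k(y,\rho_k)$. Lemma 2.1(ii) and (6) give $D_i(x,y)\le2^{-k}$ for these columns. Lemma 2.1(iii) and (4) show that the required pairs are resolved. Of the two constructions, use the one with fewer rankings. □

Next we show that the square root cannot be improved, however large the ratio $\varepsilon/\delta$ is allowed to be.

**Theorem 3.2.** *If $q$ rankings of $V_M$ resolve $(1/M,\varepsilon)$ $a$ times for some $\varepsilon<1$, then*

$$3q^2\ge a(p+1).$$

*The same conclusion holds for rankings of $Q$ that resolve $(\delta,\varepsilon)$ $a$ times for some $\delta>0$ and $\varepsilon<1$.*

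**Proof.** Scan each ranking of $V_M$ from the left, cutting it into consecutive blocks that are as long as possible subject to having diameter at most $\varepsilon$. A block together with the next point has diameter greater than $\varepsilon$. Hence $D_i(v,v')\le\varepsilon$ forces $v$ and $v'$ into the same block or adjacent blocks of ranking $i$.

Fix $x\in Q$, and draw $v,v'$ independently with the probabilities (2). Always $\|v-v'\|\le1/M$, so the preceding event occurs in at least $a$ rankings. Write $E^-$ and $E^+$ for the blocks adjacent to $E$, taking them to be empty at the ends. Taking expectations and summing over the blocks of all $q$ rankings, we obtain

$$a\le\sum_E w_E(x)\big(w_{E^-}(x)+w_E(x)+w_{E^+}(x)\big)\le3q\max_Ew_E(x).$$

Apply Lemma 2.2 with $c=q$ and $\theta=a/(3q)$. For rankings of $Q$, restrict them to $V_M$ with $M\ge1/\delta$. □

The two theorems agree up to a constant factor when $K$ is bounded, and more generally when $\ln K\le a\le p$. They also cover data recorded to finite precision.

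**Corollary 3.1.** *For $b\ge1$, there are at most $C\sqrt{p(1+\ln b)}$ rankings of $V_{2^b}$ that resolve $(\delta,2Cp\,\delta)$ for every $\delta>0$. Any rankings of $V_{2^b}$ that resolve $(\delta,\Lambda\delta)$ for every $\delta>0$, with $\Lambda<2^b$, number at least $\sqrt{(p+1)/3}$.*

**Proof.** Use Theorem 3.1 with the radii $2^{-1},\dots,2^{-b}$, and round $\delta$ up to one of them. Radii below $2^{-b}$ or above $1/2$ are trivial. The second assertion is Theorem 3.2. □

**Remark 3.1.** Suppose that a majority of the lists must keep every close pair together, as one would want for a poll of the lists. Then $a>q/2$, and Theorem 3.2 gives $q>(p+1)/6$. The saving therefore depends on selecting among the candidates in step 4.

**Remark 3.2.** Each of our rankings comes from nested partitions, whose classes are determined by a grid and a cell. Join the first lattice point of every class to the first point of its parent class, and join the top classes to one point. In the resulting tree, two points in one level-$k$ class are at distance at most $4\cdot2^{-k}$. Hence $V_{2^b}$ has a tree cover of stretch $O(p)$ with $O(\sqrt{p\log2b})$ trees. Likewise, $O(\sqrt p)$ trees give the low-distance covers of Bikeev et al. (2025), who constructed such a cover with three trees for $p=3$.

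## 4. TPMC of the $m$-stage rule

The following lemma links resolution to the algorithm.

**Lemma 4.1.** *Suppose that the rankings resolve $(\delta,\varepsilon)$ and at least $m$ training points lie within $\delta$ of $z$. Then all $m$ retained points lie within $\varepsilon$ of $z$.*

**Proof.** It is enough to find $m$ candidates within $\varepsilon$ of $z$. If all training points within $\delta$ are candidates, we have them. Otherwise take such a point $y$ that is not a candidate, and a list $i$ with $D_i(z,y)\le\varepsilon$. The $m$ neighbors of $z$ on the side of $y$ in this list all belong to $[z,y]_i$. □

With the rankings of Corollary 3.1, the retained points are therefore within $2Cp$ times the $m$th nearest neighbor distance. This holds for every $b$-bit sample and every $b$-bit query.

For general distributions, write

$$\Omega(z,\varepsilon)=\sup\big\{|\eta(\omega_l\mid x)-\eta(\omega_l\mid z)|:\ \|x-z\|\le\varepsilon,\ 1\le l\le s\big\}.$$

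Let $N_z(\delta)$ be the number of training points within $\delta$ of $z$, which is a binomial variable.

**Theorem 4.1.** *For $n\ge2$ there are $q\le C\sqrt{p(1+\ln\lceil\log_2n\rceil)}$ rankings with the following property. For every distribution, every $z\in Q$, every $m\le n$ and every $\delta\ge1/n$, the $(q,m)$-RNN rule satisfies*

$$\mathrm P(\text{error}\mid Z=z)\le e^*(z)+2\,\Omega(z,2Cp\,\delta)+\frac2{\sqrt m}+\mathrm P\big(N_z(\delta)<m\big). \tag{7}$$

**Proof.** Apply Theorem 3.1 to the radii $2^{-j}$, $1\le j\le\lceil\log_2n\rceil$. The rankings then resolve $(\delta,2Cp\,\delta)$ for all $\delta\ge1/n$.

Condition on the training positions, and suppose that $N_z(\delta)\ge m$. The retained labels are independent. Let $\hat\eta_l$ be the proportion of them from $\omega_l$. By Lemma 4.1,

$$|\mathrm E\hat\eta_l-\eta(\omega_l\mid z)|\le\Omega(z,2Cp\,\delta).$$

Moreover,

$$\mathrm E\max_l|\hat\eta_l-\mathrm E\hat\eta_l|\le\Big(\sum_l\operatorname{Var}\hat\eta_l\Big)^{1/2}\le m^{-1/2}.$$

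The error incurred by maximizing $\hat\eta_l$ exceeds $e^*(z)$ by at most $2\max_l|\hat\eta_l-\eta(\omega_l\mid z)|$. This gives (7). □

**Remark 4.1.** The same argument gives the usual bound for the $k$-NN rule with $k=m$, namely (7) with $\delta$ in place of $2Cp\,\delta$. If $m\to\infty$ and $m/n\to0$, (7) shows that the conditional error tends to $e^*(z)$ at every point of the support of $\mu$ where the posteriors are continuous.

The threshold $\sqrt p$ also appears in the ordinary TPMC. Let $\mathcal S(\delta,\varepsilon,\beta)$ be the class of mixtures satisfying two conditions:

- the supports of different populations are more than $\varepsilon$ apart;
- every closed ball of radius $\delta$ centered in the support of $\mu$ has probability at least $\beta$.

Every member of this class has Bayes error zero.

**Theorem 4.2.** *Let $0<\delta\le\varepsilon<1/4$.*

(i) *If $Cp\,\delta\le\varepsilon$, there are $q\le C\sqrt p$ rankings for which the $(q,1)$-RNN rule has TPMC at most $(1-\beta)^n$ throughout $\mathcal S(\delta,\varepsilon,\beta)$.*

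(ii) *Let $3q^2<p+1$, $\beta\le1/(q+2)$ and $m\le n/(2q+4)$. Take any $q$ rankings, which may be random and may depend on $n$. Take any rule that uses only the rankings, $z$, the training positions and the labels of the candidates. For all $n\ge n_0(p)$, its TPMC is at least $\gamma/n$ for some two-population member of $\mathcal S(\delta,\varepsilon,\beta)$, where $\gamma=\gamma(p,\delta)>0$.*

**Proof.** (i) Use Theorem 3.1 with $K=a=1$. With probability at least $1-(1-\beta)^n$, some training point lies within $\delta$ of $Z$. The retained point is then within $\varepsilon$ of $Z$, so it comes from the same population.

(ii) Put $M=\lceil1/\delta\rceil\ge4$. By Theorem 3.2, every system of $q$ rankings has points $z,y\in V_M$ with $\|z-y\|=1/M$ whose interval in $V_M$ has diameter one in every ranking. Hence there are $v_1,\dots,v_q\in V_M$ with

$$v_i\in[z,y]_i,\qquad\|v_i-z\|\ge1/2,\qquad\|v_i-y\|\ge1/4. \tag{8}$$

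There are finitely many such tuples. So one fixed tuple $(z,y,v_1,\dots,v_q)$ satisfies (8) with probability at least $|V_M|^{-(q+2)}$ over the choice of rankings.

Each point of $Q$ is at distance less than $1/2$ from at most one vertex of $Q$, and $2^p>q+2$. Choose a vertex $v_0$ at distance at least $1/2$ from all points of the tuple.

Let $\pi=1/(q+2)$. Put mass $\pi$ at each of $v_0,\dots,v_q$, adding the masses of coinciding points. Put mass $\pi/n$ at $z$ and $\pi-\pi/n$ at $y$. Assign $v_1,\dots,v_q$ to $\omega_1$, assign $v_0$ to $\omega_2$, and assign both $z$ and $y$ to $\omega_l$. For $l=1,2$ this defines two members of the class with the same mixture $\mu$.

The sample misses $z$ with probability at least $1-\pi\ge2/3$. Since $m\le n\pi/2$, Chernoff's bound shows that it contains at least $m$ copies of each of $v_1,\dots,v_q$, except with probability at most $qe^{-n\pi/8}$. For large $n$, both events hold with probability at least $1/2$.

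Suppose that they hold, that (8) holds, and that $Z=z$. In list $i$ the copies of $v_i$ separate $z$ from $y$, so no copy of $y$ is a candidate. The rule then receives the same information for $l=1$ and $l=2$, and it must err for one of them. The larger of the two TPMCs is therefore at least

$$\frac{\pi}{4n}\,|V_M|^{-(q+2)}.\qquad\square$$

### Computational complexity of the $(q,m)$-RNN rule

The rule stores $qn$ list entries in addition to the sample, and sorting takes $O(qn\log n)$ comparisons. A query takes $O(q\log n)$ comparisons and at most $2qm$ distance evaluations. Theorem 3.1 lowers the factor $q$ in all these counts from $p+1$ to $O(\sqrt{p\log2K})$.

Two costs should be kept in mind. A comparison may read all $p$ coordinates, as it does for other space-filling orders. Also, each point needs its indices $g_i$. Given the words, these are computed in time polynomial in $p$ and $K$. We have not tried to minimize this time.

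## 5. Extension to all radii

We finally show that the dependence on $K$ in (3) cannot be removed. This result complements the work on tree covers cited in Section 1. For a different relation between one total order and dimension, see Mitrofanov (2022).

We use the following facts about compact metric spaces (Engelking, 1978, Chapter 1).

- $\dim Z\le k$ if and only if every point has arbitrarily small neighborhoods whose boundaries have dimension at most $k-1$.
- A countable union of closed sets of dimension at most $k$ has dimension at most $k$. This is the sum theorem.
- A compact set of finite dimension $k\ge1$ contains compact sets of all smaller dimensions, and a connected compact set with more than one point.
- Nonempty open subsets of $Q$ have dimension $p$.

**Lemma 5.1.** *Let $Z$ be compact of dimension $k\ge1$. In every finite cover of $Z$ by closed sets of sufficiently small diameter, some two members intersect in a set of dimension at least $k-1$.*

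**Proof.** Suppose that there are arbitrarily fine covers without this property. In each of them, the union of the members containing a given point is a small neighborhood of that point. Its boundary lies in a finite union of pairwise intersections, so it has dimension at most $k-2$. Hence $\dim Z\le k-1$, a contradiction. □

**Theorem 5.1.** *Let $p\ge2$ and let $G$ be dense in $Q$. For any $p$ rankings of $G$, there is $\varepsilon>0$ such that $(\delta,\varepsilon)$ is not resolved for any $\delta>0$.*

**Proof.** Suppose instead that for every $\varepsilon>0$ some $(\delta,\varepsilon)$ is resolved. Each $D_i$ satisfies the triangle inequality and dominates the distance.

For $B\subset G$, let $B^*$ be the closure of the interior of $\overline B$, taken in $Q$. Then $B^*\subset\overline B$ and $(B\cup B')^*=B^*\cup B'^*$. For open $U$ we also have $B^*\cap U\subset(B\cap U)^*$.

For $j=0,\dots,p-1$ we construct a compact set $Z$, sets $A,B\subset G$, a set $I$ of $j$ rankings and a number $\alpha>0$ such that

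$$\dim Z=p-j,\qquad Z\subset\overline A\cap B^*,\qquad D_i\ge\alpha\ \text{ on }A\times B\ \text{ for }i\in I. \tag{9}$$

For $j=0$, take $Z=Q$ and $A=B=G$.

*Induction step.* Let (9) hold with $k=p-j\ge2$. Choose $\varepsilon<\alpha$ so small that Lemma 5.1 applies to sets of diameter $2\varepsilon$, and choose $\delta$ so that $(\delta,\varepsilon)$ is resolved. Take a finite $A_0\subset A$ whose open $\delta$-neighborhood contains $Z$, and intersect $B$ with that neighborhood. Then $B$ is covered by the finitely many sets

$$J=\{y\in G:D_i(x,y)\le\varepsilon\},\qquad x\in A_0,\ i\notin I .$$

Each $J$ is an interval of its ranking and has diameter at most $2\varepsilon$.

Partition $B$ according to membership in these intervals. The sets $Z\cap E^*$, where $E$ runs over the parts, cover $Z$. By Lemma 5.1 there are different parts $E,E'$ with $\dim(Z\cap E^*\cap E'^*)\ge k-1$. After exchanging them if necessary, some interval $J$, of a ranking $i\notin I$, contains $E$ and misses $E'$.

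By the sum theorem, one of $\overline{A\cap J}$ and $\overline{A\setminus J}$ meets $Z\cap E^*\cap E'^*$ in a compact set $Z_1$ of dimension at least $k-1$. Accordingly, let $(A',B')$ be $(A\cap J,E')$ or $(A\setminus J,E)$. One of $A',B'$ lies inside $J$ and the other lies outside it.

Let $F$ be the set of common limits of sequences $x_\nu\in J$, $y_\nu\notin J$ with $D_i(x_\nu,y_\nu)\to0$. Any two intervals that run from a point of $J$ to a point above $J$ intersect. Such sequences therefore have at most one limit, and the same holds below $J$. So $F$ has at most two points.

Since $k-1\ge1$, the sum theorem gives a compact $Z'\subset Z_1\setminus F$ of dimension at least $k-1$. We may take its dimension to be exactly $k-1$. Intersect $A'$ and $B'$ with an open neighborhood of $Z'$ whose closure misses $F$. By compactness, $D_i$ is now bounded away from zero on $A'\times B'$. Thus (9) holds for $j+1$, with $I\cup\{i\}$.

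*The last ranking.* For $j=p-1$, one ranking $i$ remains outside $I$. Replace $Z$ by a connected compact subset with more than one point. It is nowhere dense, because its dimension is one and $p\ge2$.

For each $z\in Z$ and $\varepsilon>0$, all sufficiently small neighborhoods $U$ of $z$ satisfy

$$D_i(y,y')\le\varepsilon\qquad\text{for all }y,y'\in B\cap U. \tag{10}$$

To see this, compare $y$ and $y'$ with one point of $A$ close to $z$. By (9), only ranking $i$ can resolve these two pairs.

Choose three points $z_1,z_2,z_3\in Z$. By (10), they have neighborhoods $U_1,U_2,U_3$ such that the sets $B\cap U_l$ span disjoint intervals of ranking $i$. Number them in increasing order. Since $z_2\in B^*$ and $Z$ is nowhere dense, there is a point $y_0\in(B\cap U_2)\setminus Z$.

The point $y_0$ has positive distance from $Z$. By (10), every $z\in Z$ therefore has a neighborhood in which all points of $B$ lie on one side of $y_0$ in ranking $i$. As $Z\subset\overline B$, this side is a locally constant function of $z$. It is the lower side at $z_1$ and the upper side at $z_3$. This contradicts the connectedness of $Z$. □

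**Corollary 5.1.** *Let $p\ge2$ and $\Lambda\ge1$. For all sufficiently large $b$, no $p$ rankings of $V_{2^b}$ resolve $(\delta,\Lambda\delta)$ for every $\delta>0$.*

**Proof.** Otherwise, choose such rankings for infinitely many $b$, and pass to a subsequence along which every comparison stabilizes. This gives $p$ rankings of the dense set $\bigcup_bV_{2^b}$. A failure to resolve $(\delta,\Lambda\delta)$ would be witnessed by finitely many points, and so would already occur in the subsequence. The limiting rankings therefore contradict Theorem 5.1. □

## 6. Conclusions

We have determined, up to a constant factor, how many data-independent sorted lists a multivariate RNN rule needs at a fixed small radius. The answer is of order $\sqrt p$. On well-separated populations, this is also the order at which the worst-case TPMC drops from at least a constant multiple of $1/n$ to an exponentially small quantity. When storage and searching are counted separately, the exact condition is $ct\ge p+1$.

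Additional radii are inexpensive. The bound for $K$ of them is larger by a factor of order $\sqrt{\log 2K}$. Hence $o(p)$ lists serve all distances among $b$-bit observations whenever $\log 2b=o(p)$. For $p\ge2$, unlimited precision requires $p+1$ lists.

We have not determined the exact dependence on $K$ between these extremes. For $a=1$, our upper and lower bounds differ by a factor of order $\sqrt{\log 2K}$. The best constant for a single radius also remains open.
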